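# Joint Chance Constrained Safe-Optimal Control under Matched Noise Is a Sequential Testing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite-time control of nonlinear diffusions under a joint chance constraint, where only the cost of safe trajectories is minimized. This safe-optimal formulation was recently proposed to keep controllers from failing on purpose, with numerical evidence that it does. We solve it exactly when the noise enters through the input channel, the inputs are unconstrained, and the cost is the input energy. The dimension and the Borel set of safe trajectories are arbitrary. We prove that the attainable joint laws of energy and safety are, up to wasted energy, the laws of sample size and decision of sequential tests for a Brownian drift. The system enters only through its safety probability under zero input. Every criterion that depends on this joint law and is monotone in the energy thus reduces to a scalar problem. The safe-optimal policy is deterministic, is unique until failure is certain, and never gives up: each unsafe trajectory spends more energy than any safe one. We bound the safety of approximate policies through a least-squares residual on uncontrolled trajectories, and determine the Pareto front in closed form up to an absolute constant. With additional non-negative state costs, we obtain two-sided bounds and, under a large-deviation differentiability condition, second-order asymptotics.

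## I. Introduction

A controller that must complete a task with probability $\alpha$ may fail with probability $1-\alpha$, and an optimal controller uses this allowance. The standard joint chance constrained (JCC) problem minimizes the expected cost of all trajectories. Its solutions may abandon the task when doing so is cheap [2], and may flip a coin to decide how much risk to take [3]. This is unacceptable when failure is irreversible. Schmid et al. [1] therefore proposed *safe-optimal* control, in which only the cost of safe trajectories counts. They reduced it to a constrained Markov Decision Process (MDP) whose state includes the accumulated cost, and solved that MDP by dynamic programming (DP) on a grid. In their simulations, the controllers stopped giving up.

Three questions remain. First, do safe-optimal controllers really never give up? In general MDPs they can (Example II.1), so a proof must use the structure of the dynamics. Second, can one avoid DP on the augmented state space? Third, how much do safe trajectories gain from the new formulation?

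We answer these questions for the systems of path integral control [4]. These are control-affine diffusions with unconstrained inputs, quadratic input cost, and noise in the input channel. For such systems, a logarithmic transformation linearizes the DP equation if the criterion is an expected cost, such as the Lagrangian of the standard JCC problem [5], or an exponential utility [6]. Criteria such as conditional value-at-risk (CVaR) have instead been treated through nonlinear DP equations [7]. The safe-optimal criterion is a trimmed mean and belongs to this second group. We handle it by describing the whole joint law of cost and safety. Our contributions are as follows, with the input energy as the cost unless stated otherwise.

- We prove that controlling energy and safety is equivalent to designing a sequential test for the drift of a scalar Brownian motion. This covers every Borel specification and every law-dependent criterion that is monotone in the energy, including quantiles and CVaR.
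- We solve the safe-optimal problem through one scalar optimal stopping problem, which is the same for all systems. We characterize all optimal policies and prove that they never give up.
- We derive safety bounds for policies fitted by least squares to uncontrolled trajectories. The bounds contain no horizon, dimension or Lipschitz constant.
- We quantify the gain over the standard JCC problem, and extend the estimates to non-negative state costs.

Several ingredients are known. The least *expected* energy that produces a given path law is its relative entropy [8], [9]; see [10] for related online transport results. For linear systems and terminal halfspaces, an exact relation between energy and success probability is given in [11]. Time changes that turn a log-likelihood ratio into a Brownian motion with drift are classical; see [13] for a use in thermodynamics. The limit that a fixed energy budget places on hypothesis tests is the composition theorem of [12]. Neyman–Pearson arguments solve quantile hedging [14], and our Pareto front has the form found for compression with errors in [15]. To our knowledge, the realization of every sequential test on every system, and the resulting solution of the safe-optimal problem, are new.

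**Outline.** Section II formulates the problem. Section III reduces it to a sequential test, solves it, and treats approximation errors. Section IV compares the two formulations and adds state costs. Section V concludes, and the Appendix contains the proofs.

**Notation.** The standard normal distribution function and density are $\Phi$ and $\varphi$, and $I(\alpha)=\varphi(\Phi^{-1}(\alpha))$. We write $y^\pm=\max(\pm y,0)$, and $W_z$, $V_b$, etc. for partial derivatives. We use standard stochastic calculus as in [18].

## II. Preliminaries and Problem Formulation

**Controlled Diffusion.** On a horizon $[0,T]$, consider

$$dx_t=f(t,x_t)\,dt+g(t,x_t)\,d\xi_t,\qquad d\xi_t=u_t\,dt+dw_t, \tag{1}$$

with $x_0\in\mathbb R^{n_x}$ given, $\xi_0=0$, and $u_t,w_t\in\mathbb R^{n_u}$. The measurable functions $f,g$ are Lipschitz in $x$ and bounded at $x=0$, uniformly in $t$.

A policy $\pi$ consists of a filtered probability space with a filtration $(\mathcal F_t)$ satisfying the usual conditions, a Brownian motion $w$, and a progressively measurable input $u$ of almost surely finite energy $L$, where

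$$c_t=\tfrac12\int_0^t|u_r|^2dr,\qquad L=c_T .$$

This includes history-dependent and randomized controllers. A policy is *deterministic* if $u$ is a progressively measurable functional of $\xi$. A Lipschitz nominal feedback can be absorbed into $f$, in which case $L$ measures the deviation from it.

**Passive Safety.** Fix any Borel set of safe state trajectories, and let $S\in\{0,1\}$ be its indicator. This covers invariance, reach-avoid and temporal logic specifications. Let $\mathbb P^0$ be the law under $u=0$, and call $p=\mathbb P^0(S=1)$ the *passive safety*. By martingale representation,

$$p_t:=\mathbb P^0(S=1\mid \xi_{[0,t]})=p+\int_0^t\eta_r\cdot d\xi_r \tag{2}$$

for a progressively measurable functional $\eta$ of $\xi$. The process $p_t$ is continuous, is absorbed at $0$ and $1$, and ends at $p_T=S$. These statements hold under every policy (Appendix A). The outcome becomes certain at the time

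$$\rho=\inf\{t:p_t\in\{0,1\}\}\le T.$$

For an invariance specification, $p_t=\psi(t,x_t)$ before failure. When $\psi$ is smooth, it solves the linear backward Kolmogorov equation and $\eta_t=g^\top\nabla\psi(t,x_t)$.

**Joint Chance Constrained Optimal Control.** The standard problem is

$$\inf_\pi\ \mathbb E[L]\quad\text{s.t.}\quad \mathbb E[S]\ge\alpha. \tag{3}$$

**Problem Formulation: Safe-Optimal Control.** Following [1], we let the designer weight each trajectory by an $\mathcal F_T$-measurable $a\in[0,1]$ and solve

$$\inf_{\pi,a}\ \mathbb E[aL]\quad\text{s.t.}\quad \mathbb E[aS]\ge\alpha. \tag{4}$$

If $\alpha\le p$, zero input is optimal. If $p=0$, no policy is ever safe. We therefore use the following.

**Assumption 1.** $0<p<\alpha<1$.

**Example II.1.** The form of (4) alone does not prevent giving up. Consider a one-step MDP in which one input costs $1$ and is surely safe, while the other is free and safe with probability $\delta\in(0,\alpha)$. Using the free input with probability $r$ is feasible if $1-r+r\delta\ge\alpha$, and then costs $\alpha-r\delta$. The unique optimum is $r=(1-\alpha)/(1-\delta)$, however small $\delta$ is.

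**Sequential Tests.** Let $B$ be a scalar Brownian motion in a filtration $(\mathcal G_s)$, and put

$$X_s=s+\sqrt2B_s,\qquad Z_s=e^{-X_s}.$$

When one tests whether a Brownian motion has drift $0$ or $\sqrt2$, and the latter is true, $X$ is the log-likelihood ratio [16]. A *test of level $p$* is a finite stopping time $\tau$ with a $\mathcal G_\tau$-measurable decision $D\in\{0,1\}$ such that

$$\mathbb E[Z_\tau D]\le p,\qquad \mathbb E[Z_\tau(1-D)]\le1-p. \tag{5}$$

The left-hand sides are the probabilities of the two decisions under zero drift.

## III. Methodology

The following theorem removes the dynamics, the horizon and the specification from the design problem.

**Theorem III.1 (Equivalence).** Consider system (1) with $0<p<1$.

1. For every policy, there is a test of level $p$ such that $(\tau,D)$ has the law of $(L,S)$.
2. For every test of level $p$, there are a policy and a random variable $L'\ge L$ such that $(L',S)$ has the law of $(\tau,D)$. This law is also a weak limit of laws of $(L,S)$ under deterministic policies.

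The proof is in Appendix A. Suppose that the objective and constraints of a control problem depend only on the law of $(L,S)$, and do not get worse when $L$ is reduced. Then its optimal value equals that of the same problem over tests, and depends on the system only through $p$. Examples are (3), (4), and the minimization of a quantile or the CVaR of $L$ under a JCC.

### A. Interpretation of the Reduction

Three facts underlie the theorem.

1. **Energy is the sample size.** When time is measured by $c_t$, the log-likelihood ratio of the controlled against the passive system is $X$, whatever the policy.
2. **Safety is the decision.** Observing $S$ tests whether the controller is on. The type I error of this test is $p$.
3. **Every test fits into the horizon.** The martingale $p_t$ must reach $0$ or $1$ by time $T$, so it can be made to run through any finite decision tree. Inputs parallel to $\eta_t$ produce the required likelihood ratios without wasting energy.

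### B. Optimal Policy

For $z>0$ and $b\in\mathbb R$, define

$$W(z,b)=\sup_\tau\ \mathbb E\big[(b-\tau-zZ_\tau)^+\big], \tag{6}$$

where $\tau$ ranges over the finite stopping times of $B$. This problem contains no system data.

**Lemma III.2 (Stopping Boundary).** There is a concave non-decreasing function $\beta:(0,\infty)\to(0,1]$ with $\beta(b)<b$ such that $W(z,b)=b-z$ for $z\le\beta(b)$. On $\mathcal O=\{(z,b):b>0,\ z>\beta(b)\}$, the function $W$ is smooth, exceeds $(b-z)^+$, and satisfies $W_b=z^2W_{zz}>0$. For each $b>0$, the map $z\mapsto-W_z(z,b)$ is a decreasing diffeomorphism of $(\beta(b),\infty)$ onto $(0,1)$.

The proof is in Appendix B. Let $\zeta(\cdot,b)$ be the inverse of this map. On $(0,1)\times(0,\infty)$, define the smooth functions

$$V(p,b)=\min_{z>0}\{W(z,b)+zp\},\qquad \kappa(p,b)=\frac{V_p(p,b)}{V_b(p,b)} .$$

The minimum is attained at $\zeta(p,b)$, so $V_p=\zeta$ and $V_b=W_b(\zeta,b)$.

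**Theorem III.3 (Exact Solution).** Under Assumption 1, there is a unique $\lambda>0$ with $V_b(p,\lambda)=\alpha$, and the following hold.

1. The optimal value of (4) is $J(p,\alpha):=\lambda\alpha-V(p,\lambda)$.
2. It is attained by $a=S$ and the deterministic policy
$$u_t=\kappa(p_t,\lambda-c_t)\,\eta_t\quad(t<\rho),\qquad u_t=0\quad(t\ge\rho). \tag{7}$$
3. Every optimal pair $(\pi,a)$ has $\mathbb E[S]=\alpha$ and has $a=1$ on safe trajectories. Its input satisfies (7) for almost every $t$, except possibly after time $\rho$ on unsafe trajectories.
4. Under every optimal policy, almost surely,
$$L<\lambda\ \text{ if } S=1,\qquad c_\rho=\lambda\ \text{ if } S=0 .$$

See Appendix C for the proof. The last statement is the precise sense in which the controller never gives up. It fails only after spending the whole budget $\lambda$, and it spends that budget *before* failure becomes certain.

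The third statement shows that the ambiguity discussed in [1, Sec. III-C] does not arise here. It also shows that no safe trajectory is discarded. Hence (7) solves the more literal problem of minimizing $\mathbb E[L\mid S=1]$ subject to $\mathbb E[S]\ge\alpha$. Indeed, for any feasible policy, the weight $a=\alpha S/\mathbb E[S]$ gives $\alpha\,\mathbb E[L\mid S=1]\ge J(p,\alpha)$.

### C. Approximate Policy Computation

The gain $\kappa$ can be tabulated once for all systems. What remains is to find $p$ and $\eta$, which is a regression problem on uncontrolled trajectories. Let $\hat p\in(0,\alpha)$, and let $\hat\eta$ be any progressively measurable functional of $\xi$ with $\mathbb E^0\int_0^T|\hat\eta|^2dt<\infty$. Put

$$\hat p_t=\hat p+\int_0^t\hat\eta_r\cdot d\xi_r,\qquad \varepsilon^2=\mathbb E^0\big[(S-\hat p_T)^2\big].$$

If $\hat\eta$ is linear in its parameters, minimizing $\varepsilon^2$ is linear least squares.

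**Theorem III.4 (Safety Error Bounds).** Let Assumption 1 hold, let $\varepsilon<1$, and let $\hat\lambda$ solve $V_b(\hat p,\hat\lambda)=\alpha$. Apply (7) with $(\hat p_t,\hat\eta_t,\hat\lambda)$ until $\hat p_t$ reaches $\{0,1\}$ or the horizon ends. Then $L\le\hat\lambda$ almost surely, and there is a weight $a$ with

$$\mathbb E[S]\ge\mathbb E[aS]\ge\alpha-\Phi\Big(\Phi^{-1}(\varepsilon)+\sqrt{2\hat\lambda}\Big),\qquad \mathbb E[aL]\le J(p,\alpha)+\frac{\varepsilon}{\hat p}.$$

The gridding bound of [1] grows with the horizon and with a Lipschitz constant of the transition density. This bound depends only on $\alpha$, $\hat p$ and $\varepsilon$. When $p$ is small, it does require a correspondingly small residual.

The solution also informs the discrete-time setting of [1].

**Proposition III.5 (Discrete Time).** Let Assumption 1 hold.

1. If the inputs of (1) are held constant over intervals of length $T/N$, the optimal value of (4) is at least $J(p,\alpha)$ and converges to it as $N\to\infty$.
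2. Consider any finite-horizon MDP $x_{k+1}=F_k(x_k,u_k+w_k)$ with measurable $F_k$, independent standard Gaussian $w_k$, cost $\frac12\sum_k|u_k|^2$ and passive safety $p$. Its safe-optimal value is at least $J(p,\alpha)$, under any input constraints.

Both results are proved in Appendix D.

## IV. Comparison of the Formulations

### A. Energy Costs

Let $H=\log(1/p)$. This is the least expected energy of an almost surely safe policy [8], [9], and it measures the difficulty of the task.

**Theorem IV.1 (Pareto Fronts).** Under Assumption 1:

1. The safe-optimal value satisfies
$$\big|J(p,\alpha)-\alpha H+\sqrt{2H}\,I(\alpha)\big|\le3 .$$
2. Problem (3) has an optimal policy, and every such policy satisfies
$$\mathbb E[L\mid S=0]\le\log\frac1{1-\alpha},\qquad \mathbb E[L\mid S=1]\ge H-\log\frac1\alpha-2 .$$

The proof is in Appendix E. Fix $\alpha$ and let the task become hard. Under (3), unsafe trajectories spend a bounded amount of energy on average, and safe trajectories save at most a constant relative to $H$. Under (4), unsafe trajectories spend more than all safe ones, and safe trajectories save $\sqrt{2H}\,I(\alpha)/\alpha+O(1)$ on average.

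This is the pattern observed in [1]. Those experiments use a different input cost and noise model, so they are not instances of the theorem.

### B. State Costs

Let $G\ge0$ be a finite Borel function of the state trajectory, for instance a sum of running and terminal costs. Let $J^G$ be the value of (4) with $L+G$ in place of $L$, and define

$$F(\theta)=-\log\mathbb E^0[Se^{-\theta G}].$$

**Theorem IV.2 (State Costs).** Let $p>0$ and $0<\alpha<1$.

1. If $e^{-F(1)}<\alpha$, then $J(e^{-F(1)},\alpha)\le J^G\le\alpha F(1)$.
2. Consider a sequence of such problems with fixed $\alpha$. Suppose that $F_n(\theta)/n$ has a finite limit $\bar F(\theta)$ for $\theta$ near $1$, and that $\bar F$ is differentiable at $1$. Then $K=\bar F(1)-\bar F'(1)\ge0$, and
$$J_n^G=\alpha F_n(1)-\sqrt{2nK}\,I(\alpha)+o(\sqrt n).$$

The proof is in Appendix F. By Theorem IV.1, the two bounds in the first part differ by at most $\sqrt{2F(1)}\,I(\alpha)+3$. The scaling in the second part is that of noise with variance $1/n$. The proof shows that $nK$ is, to leading order, the input energy of the best almost surely safe policy. To second order, the gain from accepting risk is thus set by the input energy alone.

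## V. Conclusion & Outlook

For diffusions with matched noise, unconstrained inputs and energy cost, control under a joint chance constraint is equivalent to sequential testing. This equivalence gives the safe-optimal policy exactly and proves that it never gives up. It also replaces DP on an augmented state space by a passive regression problem and a universal gain.

With state costs, we obtained bounds and asymptotics but no exact policy. Input constraints, unmatched noise and the sample complexity of the regression remain open.

## Appendix

### A. Proof of Theorem III.1

**Lemma A.1 (Energy Clock).** For every policy, an extension of its probability space carries a filtration $(\mathcal G_s)$ and a $\mathcal G$-Brownian motion $B$ with the following properties. Each $c_t$ is a $\mathcal G$-stopping time, $\mathcal F_t\subseteq\mathcal G_{c_t}$, and $X_{c_t}=\int_0^tu\cdot dw+c_t$. Moreover, for every Borel $\phi\ge0$,

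$$\mathbb E[Z_L\,\phi(x,\xi)]\le\mathbb E^0[\phi(x,\xi)]. \tag{8}$$

*Proof.* Continue the policy beyond $T$ with independent noise and a constant non-zero input. Let $T_s=\inf\{t:c_t>s\}$ and $\mathcal G_s=\mathcal F_{T_s}$. The local martingale $2^{-1/2}\int u\cdot dw$ has quadratic variation $c_t$. By the Dambis–Dubins–Schwarz theorem, it equals $B_{c_t}$ for a $\mathcal G$-Brownian motion $B$. The claims on $c_t$ follow from $\{c_t\le s\}=\{t\le T_s\}$.

Now switch the input off once $c_t$ reaches $k$. By the theorems of Novikov and Girsanov, weighting this modified policy by $Z_{L\wedge k}$ gives $(x,\xi)$ its passive law. The two policies agree on $\{L<k\}$, so $\mathbb E[Z_L\phi\,1_{\{L<k\}}]\le\mathbb E^0[\phi]$. Let $k\to\infty$. ∎

Since $Z_L>0$, the law of $(x,\xi)$ is absolutely continuous with respect to the passive law. Hence $S$ is the same function of $\xi$ under all policies. Identity (2) also carries over: approximate $\eta$ by step functionals, and note that convergence in probability is preserved.

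Taking $\phi=S$ and $\phi=1-S$ in (8) proves the first part of the theorem. For the second part, fix a test $(\tau,D)$ of level $p$.

**Step 1: A finite tree.** Fix $\delta>0$ and $n=\lceil\delta^{-3}\rceil$. Let $\sigma_0=0$, and let $\sigma_j$ be the first time after $\sigma_{j-1}$ at which $X$ has moved by $\pm\delta$. Call the sign of this move $e_j$. It is independent of $\mathcal G_{\sigma_{j-1}}$, and equals $\pm1$ with probability $r_\pm=(1+e^{\mp\delta})^{-1}$. Note that $r_\pm e^{\mp\delta}=r_\mp$.

Put $M=\min\{j:\sigma_j\ge\tau\}\wedge n$. Let $D'=D$ on $\{\tau\le\sigma_n\}$, and let $D'$ equal a constant $d\in[0,1]$ otherwise. By optional stopping and (5), $\mathbb E[Z_{\sigma_M}D']$ is at most $p$ for $d=0$ and at least $p$ for $d=1$. Choose $d$ so that it equals $p$.

Reveal, for $j=0,1,\dots$, first whether $M=j$ and, if not, the sign $e_{j+1}$. This gives a finite binary tree of *decision nodes* and *observation nodes*. Delete branches of probability zero, and contract nodes with one child. Give each leaf the weight

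$$\nu(\text{leaf})=\mathbb P(\text{leaf})\,e^{-\delta\sum_{j\le M}e_j}.$$

Then $\nu$ is the probability measure obtained by exchanging $r_+$ and $r_-$ at the observation nodes. Label each leaf by $\mathbb E[D'\mid\text{leaf}]$, and each other node by the $\nu$-mean of the leaf labels below it. The root has label $p$.

Perturb the leaf labels by at most $\delta$, keeping the root label, so that all labels lie in $(0,1)$ and siblings have different labels. This is possible for two reasons. The labellings in $[0,1]$ with root label $p$ form a convex set that has the constant labelling in its relative interior. Equality of two siblings defines a proper affine subspace of that set's affine hull.

**Step 2: Running the tree on the system.** Work under $\mathbb P^0$ and start at the root. At each node, $p_t$ starts from the node's label. Wait until it reaches the label of a child, and move to that child. This happens before $T$, because $p_t$ is continuous and $p_T\in\{0,1\}$. By optional stopping, each leaf is reached with probability $\nu(\text{leaf})$.

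Set $u=0$ at decision nodes and leaves. At an observation node, let $\ell$ be the affine function that takes the values $e^{\pm\delta}$ at the labels of the children $\pm$, and set

$$u_t=\frac{\ell'}{\ell(p_t)}\,\eta_t .$$

At the node's own label, $\ell=r_-e^\delta+r_+e^{-\delta}=1$. The stochastic exponential $\Gamma$ of $\int u\cdot d\xi$ is therefore multiplied by $\ell(p_t)$ during this node. In particular, it is bounded by $e^{n\delta}$. By Girsanov's theorem, the measure $\Gamma_T\mathbb P^0$ defines a deterministic policy $\pi_\delta$.

Under $\pi_\delta$, each leaf has probability $\nu(\text{leaf})e^{\delta\sum e_j}=\mathbb P(\text{leaf})$. Given the leaf, $S=1$ with probability equal to its label.

Let $\tilde X$ be the process of Lemma A.1 for $\pi_\delta$, with successive exit times $\tilde\sigma_j$. Since $\log\Gamma_t=\tilde X_{c_t}$, each observation node ends exactly when $\tilde X$ has moved by $\pm\delta$. Thus $L=\tilde\sigma_{\tilde M}$, where $\tilde M$ is the number of observation nodes visited.

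**Step 3: Convergence.** The increments $\sigma_j-\sigma_{j-1}$ are i.i.d. with mean $\mu=\delta\tanh(\delta/2)$ and variance $O(\delta^4)$. As $\delta\to0$, we have $n\mu\to\infty$ and $n\delta^4\to0$. By Kolmogorov's inequality, $\max_{j\le n}|\sigma_j-j\mu|\to0$ in probability, and likewise for $\tilde\sigma_j$.

Consequently $M\mu\to\tau$, $D'\to D$ and $L-\tilde M\mu\to0$ in probability. By Step 2, the law of $(\tilde M,S)$ is within total variation distance $\delta$ of the law of $M$ paired with a Bernoulli$(D')$ variable. Hence the law of $(L,S)$ under $\pi_\delta$ converges weakly to that of $(\tau,D)$.

**Step 4: A limiting policy.** Put $U=\int u\,dt$. The laws of $(w,U,L,S)$ under $\pi_\delta$ are tight, since $L$ is tight and $|U_t-U_r|^2\le2L|t-r|$. Let $(w,U,L',S')$ be a subsequential limit. Then $(L',S')$ has the law of $(\tau,D)$.

Independence of the future increments of $w$ from the past of $(w,U)$ passes to the limit. So does the closed condition $\frac12\int|\dot U|^2dt\le L'$. Thus $u=\dot U$ is a policy with $L\le L'$.

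It remains to show that $S'=S(\xi)$, where $\xi=w+U$. For continuous $\phi$ with values in $[0,1]$, and for $k,s>0$, inequality (8) gives under any policy

$$\mathbb E|S-\phi(\xi)|\le k\,\mathbb E^0|S-\phi(\xi)|+\mathbb P(L>s)+\mathbb P\Big(\min_{r\le s}Z_r<1/k\Big).$$

Choose $s$, then $k$, then $\phi$. The right side becomes arbitrarily small, uniformly along the subsequence and for the limiting policy. Weak convergence gives the same bound for $\mathbb E|S'-\phi(\xi)|$. Hence $S'=S(\xi)$ almost surely. ∎

### B. Proof of Lemma III.2

**Step 1: The stopping set.** Since $\mathbb EZ_\tau\le1$, the function $W$ is jointly convex, 1-Lipschitz in each variable, non-increasing in $z$ and non-decreasing in $b$. It vanishes for $b\le0$. It is positive for $b>0$, as $\tau=b/2$ shows.

Hence $W-(b-z)\ge0$ is jointly convex, non-decreasing in $z$ and non-increasing in $b$. Its zero set is therefore convex and of the form $\{0<z\le\beta(b)\}$, with $\beta$ non-decreasing and $\beta(b)<b$.

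For $z\ge1$, the first time at which $zZ_s=1$ has mean $\log z$. This gives

$$W(z,b)\ge b-1-\log z\qquad(z\ge1). \tag{9}$$

The right side exceeds $b-z$ for $z>1$, so $\beta\le1$.

To see that $\beta(b)>0$, let $z\le b/4$. It suffices to consider $\tau\le b$, for which

$$\mathbb E(b-\tau-zZ_\tau)^+=b-z-\mathbb E\tau+\mathbb E(zZ_\tau-b+\tau)^+ .$$

From $(y-b/4)^+\le y^2/b$ and $(\tau-b/2)^+\le\tau/2$, we obtain

$$(zZ_\tau-b+\tau)^+\le z^2(Z_\tau-1)^2/b+\tau/2 .$$

The function $m(s)=\mathbb E(Z_{s\wedge\tau}-1)^2=2\mathbb E\int_0^{s\wedge\tau}Z_r^2dr$ satisfies $m(s)\le4\mathbb E\tau+4\int_0^sm(r)\,dr$. By Gronwall's lemma, $m(b)\le4e^{4b}\mathbb E\tau$. Immediate stopping is therefore optimal if also $8z^2e^{4b}\le b$. Thus $\beta$ is positive and concave, and hence locally Lipschitz.

**Step 2: The derivatives.** We use standard facts on finite-horizon stopping of a diffusion with a bounded continuous gain [17, Chs. I and III]. The process $W(zZ_s,b-s)$ is a supermartingale. The exit time $\tau^\star\le b$ of $(zZ_s,b-s)$ from $\mathcal O$ is optimal. In $\mathcal O$, the function $W$ is smooth and solves $W_b=z^2W_{zz}$. By independence of increments, the supermartingale property holds in every filtration in which $B$ is Brownian.

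Let $(z,b)\in\mathcal O$ and $D^\star=1_{\{\tau^\star<b\}}$. The affine function $(z',b')\mapsto\mathbb E[D^\star(b'-\tau^\star-z'Z_{\tau^\star})]$ lies below $W$ and touches it at $(z,b)$. Therefore

$$W_b=\mathbb E[D^\star],\qquad R:=-W_z=\mathbb E[Z_{\tau^\star}D^\star]. \tag{10}$$

Since $W>0$, we have $W_b>0$ and $R_z=-W_b/z^2<0$. On $\{D^\star=1\}$, $zZ_{\tau^\star}\le1$. Hence $zR\le1$, and $R\to0$ as $z\to\infty$.

As $z\downarrow\beta(b)$, we have $\tau^\star\to0$ in probability. This holds because $\log\beta$ is locally Lipschitz and Brownian motion immediately crosses every line through its starting point. Hence $1-R=\mathbb E[Z_b(1-D^\star)]\to0$. ∎

### C. Proof of Theorem III.3

**Step 1: The budget.** The function $V(p,\cdot)$ is convex, because $W$ is jointly convex. Also, $V_b\le1$. By (9) and $W\ge b-z$,

$$V(p,b)\ge b-\log(1/p). \tag{11}$$

Thus $V_b\to1$ as $b\to\infty$. By (10), $|V_b-p|\le\mathbb E|1-Z_b|\to0$ as $b\to0$. So some $\lambda>0$ satisfies $V_b(p,\lambda)=\alpha$.

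Fix such a $\lambda$, put $z_0=\zeta(p,\lambda)$, and let $(\tau^\star,D^\star)$ be the test of Appendix B started at $(z_0,\lambda)$. By (10),

$$\mathbb E[D^\star]=\alpha,\qquad\mathbb E[Z_{\tau^\star}D^\star]=p,\qquad\mathbb E[D^\star\tau^\star]=\lambda\alpha-V(p,\lambda). \tag{12}$$

By the Markov property, the continuous martingale $Y_s=\mathbb E[Z_{\tau^\star}D^\star\mid B_{[0,s]}]$ equals $Z_sR(z_0Z_s,\lambda-s)$ for $s<\tau^\star$. In particular,

$$R(z_0Z_s,\lambda-s)\to D^\star\quad\text{as }s\uparrow\tau^\star. \tag{13}$$

**Step 2: Lower bound.** Let $(\pi,a)$ be feasible with finite cost, and let $z,b>0$. Using feasibility, (8) and the supermartingale property in turn,

$$\begin{aligned}\mathbb E[aL]&\ge b\alpha-\mathbb E[aS(b-L)]\\&\ge b\alpha-zp-\mathbb E[aS(b-L-zZ_L)]\\&\ge b\alpha-zp-\mathbb E[W(zZ_L,b-L)]\ \ge\ b\alpha-zp-W(z,b).\end{aligned} \tag{14}$$

At $(z,b)=(z_0,\lambda)$, the right side equals $\lambda\alpha-V(p,\lambda)$.

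**Step 3: Attainment.** Under $\mathbb P^0$, solve pathwise

$$\dot c_t=\tfrac12\kappa(p_t,\lambda-c_t)^2|\eta_t|^2,\qquad c_0=0 .$$

Since $\kappa$ is smooth, there is a unique adapted solution up to the first time $\rho'\le T$ at which $(p_t,\lambda-c_t)$ leaves $(0,1)\times(0,\infty)$. Put $u=\kappa\eta$ before $\rho'$ and $u=0$ afterwards. As $L\le\lambda$, the theorems of Novikov and Girsanov turn this feedback into a policy.

For $t<\rho'$, let $z_t=\zeta(p_t,\lambda-c_t)$ and write $dz_t=\mu_tdt+\gamma_t\cdot dw_t$. Itô's formula for $p_t=R(z_t,\lambda-c_t)$ gives

$$\eta\cdot dw+\eta\cdot u\,dt=R_z\gamma\cdot dw+\big(R_z\mu+\tfrac12R_{zz}|\gamma|^2-\tfrac12R_b|u|^2\big)dt .$$

Since $1/\kappa=W_b/z=-zR_z$, we have $\eta=-zR_zu$. The martingale terms then give $\gamma=-zu$. Differentiating $W_b=z^2W_{zz}$ in $z$ yields $R_b=z^2R_{zz}+2zR_z$, so the drift terms give $\mu=0$. Hence $z_t=z_0Z_{c_t}$.

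It follows that $c_t<\tau^\star$ for $t<\rho'$, so $L\le\tau^\star$. If $L<\tau^\star$, then $\lambda-L>0$ and $p_{\rho'}=R(z_0Z_L,\lambda-L)\in(0,1)$, contradicting the definition of $\rho'$. Thus $L=\tau^\star$, and (13) gives $p_{\rho'}=D^\star$. Therefore $\rho'=\rho$ and $S=D^\star$. By (12), this policy with $a=S$ attains the lower bound.

**Step 4: All optimal policies.** Let $(\pi,a)$ be optimal, and define $(\tau^\star,D^\star)$ from its Brownian motion $B$. All inequalities in (14) are equalities at $(z_0,\lambda)$. Thus $\mathbb E[aS]=\alpha$ and $\mathbb E[aSZ_L]=p$. Since $\mathbb E[SZ_L]\le p$ and $Z_L>0$, this forces $aS=S$. Moreover,

$$S(\lambda-L-z_0Z_L)=W(z_0Z_L,\lambda-L)\quad\text{almost surely.}$$

On $\{S=0\}$, the right side vanishes, so $L\ge\lambda$. On $\{S=1\}$, we get $L<\lambda$ and $(z_0Z_L,\lambda-L)\notin\mathcal O$. There, $\tau^\star\le L$ and $D^\star=1$. Since $S\le D^\star$ and both have mean $\alpha$, we conclude that $S=D^\star$. The equality $\mathbb E[SL]=\mathbb E[D^\star\tau^\star]$ then gives $L=\tau^\star$ on $\{S=1\}$.

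Next, $d(Z_{c_t}p_t)=Z_{c_t}(\eta_t-p_tu_t)\cdot dw_t$. So $Z_{c_t}p_t$ is a non-negative local martingale whose initial and terminal means both equal $p$. It is therefore a martingale, with terminal value $Z_LS=Z_{\tau^\star}D^\star$.

The variable $Y_{c_t}=\mathbb E[Z_{\tau^\star}D^\star\mid\mathcal G_{c_t}]$ is $\mathcal F_t$-measurable, and $\mathcal F_t\subseteq\mathcal G_{c_t}$. Hence $Z_{c_t}p_t=Y_{c_t}$. This means that

$$p_t=R(z_0Z_{c_t},\lambda-c_t)\in(0,1)\ \text{ while }c_t<\tau^\star,\qquad p_t=D^\star\ \text{ afterwards.}$$

Thus $c_\rho=\tau^\star$, which equals $\lambda$ on $\{S=0\}$ and $L$ on $\{S=1\}$. Comparing the martingale parts of $p_t$ before $\rho$ gives $u=\kappa\eta$.

Finally, the event $\{S=0\}$ has positive probability, so any optimal policy determines $\lambda$. This proves that $\lambda$ is unique. ∎

### D. Proofs of Theorem III.4 and Proposition III.5

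**Theorem III.4.** Let $\sigma$ be the time at which $\hat p_t$ reaches $\{0,1\}$, capped at $T$. Extend $\xi$ to $[0,T+1]$, and use its first coordinate to define the auxiliary specification

$$\hat S=1\big\{\Phi^{-1}(\hat p_\sigma)+\xi^1_{T+1}-\xi^1_T>0\big\}.$$

On $[0,T]$, its passive safety process is $\hat p_{t\wedge\sigma}$. On $\{\sigma<T\}$ we have $\hat p_\sigma\in\{0,1\}$, and otherwise $p_\sigma=S$. Conditioning at time $\sigma$ therefore gives

$$\mathbb P^0(S\ne\hat S)=\mathbb E^0|S-\hat p_\sigma|=\mathbb E^0|p_\sigma-\hat p_\sigma|\le\mathbb E^0|S-\hat p_T|\le\varepsilon .$$

Apply Theorem III.3 to $\hat S$, taking $\xi$ itself as the state. The resulting policy extends the stated one. Its energy $\hat L$ satisfies $L\le\hat L\le\hat\lambda$, and $\mathbb E[\hat S]=\alpha$ and $\mathbb E[\hat S\hat L]=J(\hat p,\alpha)$.

By optional stopping and (8), $\mathbb E[Z_{\hat\lambda}1_{\{S\ne\hat S\}}]\le\varepsilon$. The Neyman–Pearson lemma then gives

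$$\mathbb P(S\ne\hat S)\le\Phi\Big(\Phi^{-1}(\varepsilon)+\sqrt{2\hat\lambda}\Big).$$

The weight $a=\mathbb E[\hat S\mid\mathcal F_T]$ thus satisfies the safety bound, and $\mathbb E[aL]\le J(\hat p,\alpha)$.

Finally, apply (14) with $b=\hat\lambda$ and $z=\zeta(\hat p,\hat\lambda)\le1/\hat p$. This gives $J(p,\alpha)\ge J(\hat p,\alpha)-|p-\hat p|/\hat p$, and $|p-\hat p|\le\varepsilon$. ∎

**Proposition III.5.** The lower bounds hold because both settings restrict the policy class. For the MDP, take $\xi$ as the state and hold the input constant on unit intervals. Safety is then a function of the increments of $\xi$.

For convergence, let $u$ be the feedback (7) for some $\alpha'\in(\alpha,1)$. On each interval, replace $u$ by its average over the preceding interval, and use zero on the first. This feedback has at most the energy of $u$, and converges to $u$ pathwise in $L^2[0,T]$. The Girsanov densities converge in $\mathbb P^0$-probability and have mean one, so they converge in $L^1$. As the energies are uniformly bounded, $\mathbb E[S]\to\alpha'$ and $\mathbb E[SL]\to J(p,\alpha')$.

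By (14), $J(p,\alpha)=\max_b\{b\alpha-V(p,b)\}$. This is convex and finite in $\alpha\in(p,1)$, hence continuous. Let $\alpha'\downarrow\alpha$. ∎

### E. Proof of Theorem IV.1

We write $I=I(\alpha)$. If $N$ is standard normal and $a\in[0,1]$ has mean $\alpha$, then $\mathbb E[aN]\le I$, with equality for the indicator of the upper tail. By Cauchy–Schwarz, $I^2\le\alpha(1-\alpha)$.

**Step 1: Lower bound on $J$.** By (12) and Jensen's inequality, $\mathbb E[D^\star X_{\tau^\star}]\ge\alpha\log(\alpha/p)$. Since $\tau^\star\le\lambda$, we have $\mathbb E[D^\star B_{\tau^\star}]=\mathbb E[D^\star B_\lambda]\le\sqrt\lambda I$. Hence

$$J\ge\alpha H+\alpha\log\alpha-\sqrt{2\lambda}\,I. \tag{15}$$

By (11), $(1-\alpha)\lambda\le H-J$. Together with (15) and $-\alpha\log\alpha\le1-\alpha$, this yields $\lambda\le H+1+\sqrt{2\lambda}\,I/(1-\alpha)$. Therefore

$$\sqrt\lambda\le\sqrt{H+1}+\sqrt2\,I/(1-\alpha).$$

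Substituting into (15) gives $J\ge\alpha H-\sqrt{2H}I-(e^{-1}+\sqrt2I+2)$. The last bracket is below $3$.

**Step 2: Upper bound on $J$.** The first time $\tau$ at which $X=H$, with $D=1$, is a test of level $p$. Realize it by Theorem III.1, and let $a$ select the cheapest fraction $\alpha$ of trajectories. Then $J\le\int_0^\alpha q(r)\,dr$, where $q$ is the quantile function of $\tau$.

We have $\mathbb P(\tau\le s)\ge\mathbb P(X_s\ge H)=\Phi((s-H)/\sqrt{2s})$. With $y=\Phi^{-1}(r)$, it follows that

$$q(r)\le H+y^2+y\sqrt{2H+y^2}\le H+y\sqrt{2H}+2y^2 .$$

Integration gives $J\le\alpha H-\sqrt{2H}I+2$.

**Step 3: The standard problem.** Put $h=\log\frac\alpha p$ and $k=\log\frac{1-p}{1-\alpha}$. A feasible policy of finite cost has $\mathbb E[L]=\mathbb E[X_L]$. Apply Jensen's inequality on $\{S=1\}$ and $\{S=0\}$, and use (8). Since the binary relative entropy is strictly increasing above $p$, we obtain

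$$\mathbb E[L]\ge\alpha h-(1-\alpha)k .$$

Equality requires $\mathbb E[S]=\alpha$, with $X_L=h$ on $\{S=1\}$ and $X_L=-k$ on $\{S=0\}$. The exit time of $X$ from $(-k,h)$ defines a test of level $p$ that achieves the bound. By Theorem III.1, the bound is attained.

For any optimal policy, $\mathbb E[Z_L]=1$. So $Z_{s\wedge L}$ is a uniformly integrable martingale with values in $[e^{-h},e^k]$. Since $X$ immediately crosses any level it reaches, $L$ is that exit time.

With $\omega=\sqrt{\theta+1/4}$, the process $e^{-\theta s-X_s/2}\sinh(\omega(X_s+k))$ is a martingale. Hence

$$\mathbb E[e^{-\theta L}S]=e^{h/2}\frac{\sinh(\omega k)}{\sinh(\omega(h+k))},\qquad \mathbb E[e^{-\theta L}(1-S)]=e^{-k/2}\frac{\sinh(\omega h)}{\sinh(\omega(h+k))},$$

where the second formula uses $\sinh(\omega(h-X_s))$ instead. Let $\chi(y)=y\coth(y/2)$. Logarithmic differentiation at $\theta=0$ gives

$$\mathbb E[L\mid S=1]=\chi(h+k)-\chi(k),\qquad\mathbb E[L\mid S=0]=\chi(h+k)-\chi(h).$$

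The function $\chi(y)-y=2y/(e^y-1)$ decreases from $2$ to $0$. The first mean is therefore at least $h-2$, and the second is at most $k\le\log\frac1{1-\alpha}$. ∎

### F. Proof of Theorem IV.2

Write $H=F(1)$. We use Föllmer's theorem [8], [9]. If a path law $\mathbb Q$ has finite relative entropy with respect to $\mathbb P^0$, then a deterministic policy gives $\xi$ the law $\mathbb Q$. Under that policy, $X_L=\log(d\mathbb Q/d\mathbb P^0)$, and $\mathbb E[L]$ equals the relative entropy.

For $d\mathbb Q=Se^{H-G}d\mathbb P^0$, we obtain a policy with

$$S=1,\qquad L+G=H-\sqrt2B_L,\qquad\mathbb E[L+G]=H. \tag{16}$$

**Step 1: Two-sided bounds.** The upper bound follows from (16) with $a=\alpha$. For the lower bound, (8) gives $\mathbb E[Z_LSe^{-G}]\le e^{-H}$. As in (14), for $z,b>0$,

$$\mathbb E[a(L+G)]\ge b\alpha-ze^{-H}-\mathbb E\big[aS(b-L-G-zZ_Le^{-G})\big].$$

The maximum of $b'-y-z'e^{-y}$ over $y\ge0$ is $b'-z'$ if $z'\le1$, and $b'-1-\log z'$ otherwise. By (9), it is at most $W(z',b')$. The right side is therefore at least $b\alpha-ze^{-H}-W(z,b)$. Maximizing over $z$ and $b$ gives $J(e^{-H},\alpha)$.

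**Step 2: Asymptotic upper bound.** Let $\gamma=\bar F'(1)$ and use the policy (16). For small $|\delta|$, it satisfies $\log\mathbb E[e^{\delta G}]=F_n(1)-F_n(1-\delta)$. By Jensen's inequality, for small $\delta>0$,

$$\mathbb E|G-n\gamma|\le\delta^{-1}\log\mathbb E\big[e^{\delta(G-n\gamma)}+e^{-\delta(G-n\gamma)}\big].$$

Letting $n\to\infty$ and then $\delta\to0$ shows that $\mathbb E|G-n\gamma|=o(n)$. Also, $\mathbb E|B_L|\le\sqrt H=O(\sqrt n)$. By (16), $\mathbb E|L-nK|=o(n)$, and in particular $K\ge0$. It follows that

$$\mathbb E(B_L-B_{nK})^2=\mathbb E|L-nK|=o(n).$$

Let $a$ be the conditional probability, given $\mathcal F_T$, that $B_{nK}$ lies in its upper tail of probability $\alpha$. If $K=0$, take $a=\alpha$. Then (16) gives

$$\mathbb E[a(L+G)]=\alpha H-\sqrt{2nK}\,I(\alpha)+o(\sqrt n).$$

**Step 3: Asymptotic lower bound.** Consider any feasible pair with cost at most $\alpha H+1$. After reducing $a$, we may assume that $a\le S$ and $\mathbb E[a]=\alpha$. All estimates below are uniform over such pairs.

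For $\delta>0$, the variable $\sup_s(B_s-\delta s)$ has mean $1/(2\delta)$. Apply this to $\pm B$ and to $B_{t+\cdot}-B_t$, and optimize over $\delta$. Using also $\mathbb E[aB_{L\wedge t}]=\mathbb E[aB_t]$, we obtain for every $t\ge0$

$$\mathbb E[a|B_L|]\le2\sqrt{\mathbb E[aL]}=O(\sqrt n),\qquad\mathbb E[aB_L]\le\sqrt t\,I(\alpha)+\sqrt{2\,\mathbb E[a(L-t)^+]}. \tag{17}$$

Put $E_\theta=X_L+\theta G-F_n(\theta)$. By (8), $\mathbb E[Se^{-E_\theta}]\le1$, so $\mathbb E[aE_\theta^-]\le1$. The cost can be written as

$$\mathbb E[a(L+G)]=\alpha H+\mathbb E[aE_1]-\sqrt2\,\mathbb E[aB_L]. \tag{18}$$

With (17), this shows that $\mathbb E[aE_1^+]=O(\sqrt n)$. For small $\delta>0$,

$$\frac{F_n(1+\delta)-F_n(1)}\delta-G=\frac{E_1-E_{1+\delta}}\delta\le\frac{E_1^++E_{1+\delta}^-}\delta .$$

Letting $n\to\infty$ and then $\delta\to0$ yields $\mathbb E[a(n\gamma-G)^+]=o(n)$. Since $L=E_1+H-G-\sqrt2B_L$, it follows that $\mathbb E[a(L-nK)^+]=o(n)$.

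Now (17) with $t=nK$, together with (18), gives

$$\mathbb E[a(L+G)]\ge\alpha H-\sqrt{2nK}\,I(\alpha)-o(\sqrt n),$$

which matches Step 2. ∎
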